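\documentclass[12pt]{amsart}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]

\def\G{\mathcal{G}}
\def\R{\mathbb{R}}
\def\Q{\mathbb{Q}}
\def\Z{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\rat}{rat}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\def\cconv{\overline{\conv}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\exampleqed}{\hfill $\diamond$}

\title{Sharp limits on extensions of Geoffrion's theorem to non-rational polyhedra}
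\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Dey, Meunier, and Mor\'an proved that the Lagrangian bound of an integer program equals the closed convex hull bound when that hull is locally polyhedral and the latter bound is attained. They asked whether attainment is needed. For arbitrary sets of integer points, it is known to be needed in dimension four. We settle the question for the integer points of a polyhedron with real data: feasibility can replace attainment up to dimension six, and cannot in dimension seven. For the same sets, without local polyhedrality, we also study feasible programs whose dualized constraints are rational. A gap first appears in dimension four. With $m\geq2$ such constraints, the worst-case number of their non-negative combinations that must be kept in the subproblem to reach the closed convex hull bound is exactly $\lceil m/4\rceil$.
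\end{abstract}

\keywords{Lagrangian relaxation; Geoffrion's theorem; Non-rational polyhedra; Surrogate constraints}

\maketitle

\section{Introduction}

\subsection{Lagrangian relaxation and extensions of Geoffrion's theorem}
Lagrangian relaxation bounds the value of an integer program by moving some of its constraints into the objective. Given $A\in\R^{m\times n}$, $b\in\R^m$, $c\in\R^n$, and $X\subseteq\Z^n$, the program
\begin{equation}\label{eq:ip}
\begin{array}{rl}
\text{minimize} & c\cdot x\\
\text{s.t.} & Ax\geq b\\
& x\in X
\end{array}
\end{equation}
has the dual function $\G(\lambda)\coloneqq\inf\{c\cdot x+\lambda\cdot(b-Ax)\colon x\in X\}$ and the Lagrangian bound $v^L\coloneqq\sup\{\G(\lambda)\colon\lambda\in\R^m_+\}$. This bound never exceeds the infimum $\bar v^\star$ of
\begin{equation}\label{eq:closed}
\begin{array}{rl}
\text{minimize} & c\cdot x\\
\text{s.t.} & Ax\geq b\\
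& x\in\cconv(X)\,,
\end{array}
\end{equation}
where $\cconv(X)$ is the closed convex hull of $X$. By Geoffrion's theorem~\cite{Geo}, the two values agree if~\eqref{eq:ip} is feasible and $X$ is finite or consists of the integer points of a rational polyhedron.

Dey, Meunier, and Mor\'an~\cite{DMM} set out to understand the case $X=P\cap\Z^n$ with $P$ a non-rational polyhedron. They showed that $v^L<\bar v^\star$ can then occur. They also proved that, for any $X\subseteq\Z^n$, each of the following conditions implies $v^L=\bar v^\star$~\cite[Theorems~1.2 and~1.4]{DMM}:
\begin{itemize}
\item[(A)] $\cconv(X)$ is {\em locally polyhedral}, meaning that it meets every box in a polytope, and~\eqref{eq:closed} has an optimal solution.
\item[(B)] $Ax\geq b$ is a single rational row, and $c\cdot x$ has a finite infimum on $X$.
\end{itemize}
They asked whether the optimal solution is needed in~(A), and whether several rows can be allowed in~(B).

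Pelleriti, Plato, Zimmer, and Pokutta~\cite[Section~3.3]{Zero} refuted both extensions. For~(B), one of their counterexamples has the form $P\cap\Z^5$. For~(A), their counterexample is a subset of $\Z^4$ which, by Theorem~\ref{thm:six} below, is not the set of integer points of a polyhedron. To our knowledge, the first question has remained open for polyhedra, the case that motivated~\cite{DMM}.

We determine how far the two conditions can be relaxed when $X=P\cap\Z^n$:
\begin{itemize}
\item The least dimension of a counterexample is seven for the first question, and four for the second.
\item With $m\geq2$ rational rows, closing the gap takes exactly $\lceil m/4\rceil$ aggregated constraints in the worst case.
\end{itemize}
Throughout the paper, polyhedra may have arbitrary real data.

\subsection{Two examples showing the failure of the extensions for polyhedra}

The first example refutes both extensions at once.

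\begin{example}\label{ex:seven}
Define five linear forms on $\R^7$ by
\[
\begin{array}{lll}
g\coloneqq x_1+\sqrt2x_2\,, & h\coloneqq\sqrt3x_3+\sqrt5x_4+\sqrt7x_5\,, & s\coloneqq x_6+\sqrt2x_7\,,\\[1ex]
g'\coloneqq x_1-\sqrt2x_2\,, & h'\coloneqq\sqrt3x_3-\sqrt5x_4+\sqrt{11}x_5\,. &
\end{array}
\]
Let $X\coloneqq P\cap\Z^7$, where
\[
P\coloneqq\{x\in\R^7\colon -g\leq h\leq g+s,\ \ -h'\leq g'\leq h',\ \ s\geq0,\ \ x_5\geq1\}\,.
\]
The program, in which the two sign constraints are dualized, is
\[
\begin{array}{rl}
\text{minimize} & g+h'+s\\
\text{s.t.} & x_6\leq0,\quad x_7\leq0\\
& x\in X\,.
\end{array}
\]
A feasible point has $s=0$. This forces $(x_1,x_2)\neq(0,0)$, and hence a cost above $2$. With an arbitrarily small $s>0$, one can take $x_1=x_2=0$ at almost no cost. The delicate point is that the hull is nevertheless locally polyhedral.\exampleqed
\end{example}

\begin{theorem}\label{thm:seven}
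In Example~\ref{ex:seven}, the set $\cconv(X)$ is locally polyhedral, the program~\eqref{eq:ip} is feasible, and the objective is non-negative on $X$. Yet $v^L=0$ and $\bar v^\star=2$.
\end{theorem}

Without local polyhedrality, four variables are enough. The next example adapts the two-level idea of~\cite[Example~1.2]{DMM}. It uses two standard lemmas recalled in Section~\ref{sec:prelim}.

\begin{example}\label{ex:four}
Let $X\coloneqq P\cap\Z^4$, where
\[
P\coloneqq\{(x,y,z,t)\in\R^4\colon 2x+z+\sqrt2y\geq0,\ \ 0\leq z\leq1,\ \ -t\leq y\leq t\}\,.
\]
Minimize $-z$ with the dualized rows $2x+z\leq0$ and $y\leq0$. The origin is feasible.

Since $P$ contains no line, Lemma~\ref{lem:closed} shows that each feasible point of~\eqref{eq:closed} is a convex combination of points of $X$ plus a recession direction of $P$. The points used must satisfy $2x+z+\sqrt2y=0$. For them $2x+z=0$, and so $z=0$ by parity. Recession directions have $z=0$ as well. Thus $\bar v^\star=0$.

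Given $\lambda\in\R^2_+$, choose $r=\pm(\sqrt2,-1)$ with $\lambda\cdot r\leq0$. By Lemma~\ref{lem:kron}, there are integers $x,y$ with $2x+1+\sqrt2y>0$ such that $(2x+1,y)$ is arbitrarily close to $\R_+r$. The points $(x,y,1,|y|)\in X$ give $\G(\lambda)\leq-1$. Thus $v^L=\G(0)=-1$.\exampleqed
\end{example}

\subsection{Optimality of the examples and the cost of closing the gap}

Adding variables fixed to zero turns Example~\ref{ex:seven} into a counterexample in every dimension $n\geq7$. In all smaller dimensions, the extension proposed in~\cite{DMM} is true for polyhedra, whether or not the dualized rows are rational.

\begin{theorem}\label{thm:six}
Let $X=P\cap\Z^n$, where $P$ is a polyhedron and $n\leq6$. If $\cconv(X)$ is locally polyhedral and~\eqref{eq:closed} is feasible, then $v^L=\bar v^\star$.
\end{theorem}

To measure how badly~(B) fails with many rows, we allow the subproblem to keep $k$ non-negative combinations of them:
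\[
v^{(k)}\coloneqq\sup_{U\in\R_+^{k\times m},\ \lambda\in\R^m_+}\ \inf\{c\cdot x+\lambda\cdot(b-Ax)\colon x\in X,\ UAx\geq Ub\}\,.
\]
This combines the classical composite and multiple surrogate duals~\cite{GP,KR}; see also~\cite{Mul}. The value $v^{(0)}$ is $v^L$, and $v^{(m)}$ is the value of~\eqref{eq:ip}.

\begin{theorem}\label{thm:quarter}
Let $m\geq2$ and $k\coloneqq\lceil m/4\rceil$.
\begin{itemize}
\item[(i)] Let $X=P\cap\Z^n$, where $P$ is a polyhedron. If $Ax\geq b$ consists of $m$ rational rows and~\eqref{eq:closed} is feasible, then $v^{(k)}\geq\bar v^\star$.
\item[(ii)] There is such an instance, with~\eqref{eq:ip} feasible and $c\cdot x$ bounded on $X$, for which $v^{(k-1)}=-1$ and $\bar v^\star=0$.
\end{itemize}
\end{theorem}

The same method shows that the dimension of Example~\ref{ex:four} cannot be lowered.

\begin{proposition}\label{prop:three}
Let $X=P\cap\Z^n$, where $P$ is a polyhedron. Suppose that $Ax\geq b$ is rational and that~\eqref{eq:closed} is feasible. If $n\leq3$ or $m=1$, then $v^L=\bar v^\star$.
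\end{proposition}

\section{Proofs}

\subsection{Preliminary results}\label{sec:prelim}

We write $\vec f$ for the linear part of an affine function $f$, and $\ri$ and $\rec$ for the relative interior and the recession cone. For $Z\subseteq\R^n$, let $\dir Z$ be the linear space parallel to $\aff Z$, and let $\rat Z$ be the smallest rational linear subspace containing $Z$. We set $u(x)\coloneqq b-Ax$ and call {\em aggregate} any function $\lambda\cdot u$ with $\lambda\in\R^m_+$. Note that $\G$ is unchanged if $X$ is replaced by $\cconv(X)$.

We claim no novelty for the five lemmas of this subsection.

\begin{lemma}\label{lem:kron}
Let $F$ be a polyhedral cone, $L\coloneqq\rat F$, and $p\in\Z^n+L$. For every $\varepsilon>0$, there are $x\in\Z^n\cap(p+L)$ and $r\in F$ with $\|x-p-r\|<\varepsilon$.
\end{lemma}

\begin{proof}
The space $L$ has countably many proper rational subspaces, and none contains $F$. So some $r_0\in F$ avoids them all. By Kronecker's theorem, the image of $\R_+r_0$ is dense in the torus $L/(L\cap\Z^n)$.
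\end{proof}

\begin{lemma}\label{lem:closed}
Let $C$ be a polyhedral cone and $\Lambda\coloneqq C\cap(-C)$. Let $Z$ be a closed set with $Z+\Lambda=Z$ and $Z\subseteq E+C$ for some bounded set $E$. Then $\conv(Z)+C$ is closed.
\end{lemma}

\begin{proof}
Working modulo $\Lambda$, assume that $C$ is pointed. By Carath\'eodory's theorem, a convergent sequence in $\conv(Z)+C$ has the form $\sum_{i=0}^n\tau_{ik}z_{ik}+r_k$, with convex weights $\tau_{ik}$, with $z_{ik}=e_{ik}+r_{ik}\in Z$, and with $e_{ik}\in E$ and $r_{ik},r_k\in C$. As $C$ is pointed, $\tau_{ik}r_{ik}$ and $r_k$ are bounded. Pass to a subsequence along which these vectors, the $\tau_{ik}$, and the $e_{ik}$ all converge. If $\lim_k\tau_{ik}>0$, then $z_{ik}$ tends to a point of $Z$. Otherwise $\tau_{ik}z_{ik}$ tends to a point of $C$.
\end{proof}

For related descriptions of integer hulls, see~\cite{DM,Mou}.

\begin{lemma}\label{lem:rec}
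Let $P$ be a polyhedron, $X\coloneqq P\cap\Z^n\neq\varnothing$, and $K\coloneqq\cconv(X)$.
\begin{itemize}
\item[(a)] If $\aff P$ is rational and $\ri P$ contains an integer point, then $\rec K=\rec P$.
\item[(b)] There is always a polyhedron $P'$ with $P'\cap\Z^n=X$ and $\rec P'=\rec K$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Clearly $\rec K\subseteq\rec P$. Let $x\in\Z^n\cap\ri P$ and $r\in\rec P$. Lemma~\ref{lem:kron} gives integer points $x+e+\tau r$ with $\tau$ arbitrarily large and $e\in\rat\{r\}\subseteq\dir P$ arbitrarily small. They lie in $P$, so $r\in\rec K$.

(b) We show by induction on $\dim P$ that $X\subseteq E+C$ for some polytope $E$ and some polyhedral cone $C\subseteq\rec K$. Replace $P$ by $P\cap\aff X$. If~(a) applies, take $C=\rec P$. Otherwise $X$ is covered by the facets of $P$. Apply induction to those that meet $X$, take the convex hull of the polytopes, and add up the cones. Now $P'\coloneqq P\cap(E+C)$ has the required properties.
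\end{proof}

The next lemma is the argument behind condition~(A) in~\cite{DMM}.

\begin{lemma}\label{lem:lift}
Let $K$ be a locally polyhedral convex set, and let $s$ and $f$ be affine, with $s\geq0$ on $K$. If $f$ attains a non-negative minimum on $K\cap\{s=0\}$, then $f+Ms\geq0$ on $K$ for some $M\geq0$.
\end{lemma}

\begin{proof}
Near a minimizer $p$, the set $K$ coincides with a polyhedral cone $T\supseteq K$ with apex $p$. Then $p$ minimizes $f$ on $T\cap\{s\leq0\}$, and linear programming duality provides $M$.
\end{proof}

The last lemma is the basic step of facial reduction~\cite{BW}.

\begin{lemma}\label{lem:alt}
Let $G$ be a convex set such that $\gamma\coloneqq\inf\{c\cdot x\colon x\in G,\ u(x)\leq0\}$ is finite. Then there is an aggregate $a$ such that either $c\cdot x+a\geq\gamma$ on $G$, or $a$ is non-negative and not identically zero on $G$.
\end{lemma}

\begin{proof}
If $u\leq0$ at some point of $\ri G$, then Lagrange multipliers exist~\cite[Theorem~28.2]{Roc}, which is the first case. Otherwise $\ri u(G)$ misses the polyhedron $-\R^m_+$. A hyperplane not containing $u(G)$ then separates $u(G)$ from $-\R^m_+$~\cite[Theorem~20.2]{Roc}. Since these two sets meet, the hyperplane passes through the origin, which gives the second case.
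\end{proof}

\subsection{Proof of Theorem~\ref{thm:seven}}

The idea is to fold the integer points of two adjacent irrational simplicial cones into a single orthant. The convex hulls of the integer points of such cones, in the homogeneous case, are the Klein polyhedra~\cite{Ger,Mou}. Our argument does not rely on their theory.

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
{\em Step 1: the hull.} Let $\beta\coloneqq g-h$ and
\[
\Psi=(\psi_1,\dots,\psi_6)\coloneqq(g+h,\ h'+g',\ h'-g',\ s,\ s+\beta,\ x_5-1)\,.
\]
The affine map $\Psi\colon\R^7\to\R^6$ is onto, and $P=\Psi^{-1}(\R^6_+)$. The objective equals $\frac12(\psi_1+\dots+\psi_5)$, so it is non-negative on $P$. With $\beta^\pm\coloneqq\max(\pm\beta,0)$, set
\[
S\coloneqq\R^6_+\cap\{(\psi_1,\psi_2,\psi_3,\beta^-,\beta^+,\psi_6)\colon(x_1,\dots,x_5)\in\Z^5\}\,,\qquad\Delta\coloneqq\conv(S)+\R^6_+\,.
\]
Since $(\psi_1,\psi_2,\psi_3,\beta,\psi_6)$ is an affine bijection of $\R^5$, every bounded set contains finitely many points of $S$. In particular $\Delta$ is closed, by Lemma~\ref{lem:closed}.

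By Lemma~\ref{lem:rec}(a), the set $K\coloneqq\cconv(X)$ has the same recession cone as $P$. Thus $K=\Psi^{-1}(\cconv\,\Psi(X))$, and $\cconv\,\Psi(X)$ has recession cone $\R^6_+$. The constraints on $s$ say exactly that $s\geq\beta^-$. Hence $\Psi(X)\subseteq S+\R^6_+$, and $S\subseteq\cl\Psi(X)$ because $\Z+\sqrt2\Z$ is dense in $\R$. It follows that $K=\Psi^{-1}(\Delta)$.

\smallskip
{\em Step 2: three arithmetic facts.}
\begin{itemize}
\item[(F1)] None of $\psi_1,\psi_2,\psi_3,\beta$ vanishes at an integer point with $x_5\geq1$.
\item[(F2)] At integer points with $x_5=1$, any three of $\psi_1,\psi_2,\psi_3,\beta$ can be brought arbitrarily close to prescribed values while the fourth has a prescribed sign.
\item[(F3)] The values of $(h,h')$ at integer points with $x_5\geq1$ are dense in $\R^2$.
\end{itemize}
All three use the linear independence over $\Q$ of the square roots of squarefree positive integers. For (F1), look at the coefficient of $\sqrt7$ or $\sqrt{11}$. For (F2), the direction in $(x_1,\dots,x_4)$ along which three of the four functions are constant has the form $(\pm1,\pm1/\sqrt2,\pm1/\sqrt3,\pm1/\sqrt5)$. For (F3), the direction in $(x_3,x_4,x_5)$ along which $h$ and $h'$ are constant is
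\[
\Bigl(-\tfrac{\sqrt{21}+\sqrt{33}}6,\ \tfrac{\sqrt{55}-\sqrt{35}}{10},\ 1\Bigr)\,.
\]
Each of these vectors has coordinates that are linearly independent over $\Q$. Lemma~\ref{lem:kron}, applied to the corresponding half-lines, gives (F2) and (F3).

\smallskip
{\em Step 3: the gap.} A feasible point $x$ of~\eqref{eq:closed} has $s=0$. By (F1), $\Psi(x)$ is then a convex combination of points of $S$ with $\beta>0$, plus a non-negative vector. At such a point of $S$, we have $2g=\psi_1+\beta>0$ and $h'>|g'|$. Its cost is therefore
\[
g+h'>g+|g'|\geq2\sqrt{|x_1^2-2x_2^2|}\geq2\,.
\]
Conversely, take $x_1=1$ and $x_2=x_6=x_7=0$, and use (F3) to let $(h,h')$ tend to $(0,1)$ with $h'>1$. This gives feasible solutions of~\eqref{eq:ip} whose costs tend to $2$. Hence $\bar v^\star=2$.

Next take $x_1=x_2=0$ and use (F3) to get $h,h'\in(0,\varepsilon)$. Complete this to a real point $x$ by $x_6=h$ and $x_7=0$. Then $\Psi(x)\in S$, so $x\in K$ and $\G(\lambda)\leq(2+\lambda_1)\varepsilon$. As $\G(0)\geq0$, we get $v^L=0$.

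\smallskip
{\em Step 4: local polyhedrality.} Fix $v\in S$. By (F1), the coordinates $v_1,v_2,v_3$ and exactly one of $v_4,v_5$ are positive. We claim that there are $y^1,\dots,y^6\in\Delta$ and $\eta>0$ with
\begin{equation}\label{eq:shrink}
y^j_i\leq(1-\eta)v_i\qquad\text{for all }i\neq j\,.
\end{equation}
It is enough to get, for $i\neq j$, that $y^j_i<v_i$ when $v_i>0$, and that $y^j_i=0$ when $v_i=0$.

For $j\leq5$, we take $y^j\in S$ from (F2), so that $y^j_6=0$. If $j\leq3$, make $\psi_j$ positive, the other two of $\psi_1,\psi_2,\psi_3$ small and positive, and $\beta$ small with the same sign as at $v$. If $j\in\{4,5\}$, make $\psi_1,\psi_2,\psi_3$ small and positive, with $\beta<0$ for $j=4$ and $\beta>0$ for $j=5$.

For $j=6$, suppose first that $v_4>0$. Taking $x_1=x_2=0$ in (F3) gives a suitable point $y^6=(h,h',h',h,0,x_5-1)$, with $h$ and $h'$ small and positive.

Suppose now that $v_4=0$, and let $\delta\coloneqq\frac12\min(v_2,v_3)$. Keep the values of $x_1,x_2$ that produce $v$. By (F3), we can decrease $h'$ by almost exactly $\delta$ while changing $h$ as little as we like. We obtain points $y\in S$ with $y_4=0$ whose first five coordinates are arbitrarily close to
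\[
(v_1,\ v_2-\delta,\ v_3-\delta,\ 0,\ v_5)\,.
\]
Recall that $y^2_1<v_1$, $y^2_4=0$, and $y^2_5<v_5$. So $y^6\coloneqq(1-\tau)y+\tau y^2$ works, if we first fix $\tau>0$ small and then take $y$ close enough. This proves~\eqref{eq:shrink}.

By~\eqref{eq:shrink}, all coordinates of $v+(y^j-v)/\eta$ except the $j$th are non-positive. Every $z\in S$ with $z_j$ large enough thus satisfies $z-v\geq(y^j-v)/\eta$. Only finitely many $z\in S$ have no large coordinate. Hence $\cone(\Delta-v)$ is finitely generated: it is generated by these finitely many $z-v$, the vectors $y^j-v$, and the unit vectors.

Every $p\in\Delta$ can be written as $\tau v+(1-\tau)p'$ with $v\in S$, $p'\in\Delta$, and $0<\tau<1$. Then $\cone(\Delta-p)=\cone(\Delta-v)+\R(v-p)$, so this cone is generated by finitely many vectors $q_i-p$ with $q_i\in\Delta$. Near $p$, the set $\Delta$ therefore coincides with the polytope spanned by $p$ and the $q_i$. By compactness, the intersection of $K=\Psi^{-1}(\Delta)$ with a box has finitely many extreme points, and so it is a polytope.
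\end{proof}

\subsection{Proof of Theorem~\ref{thm:six}}

We show that up to dimension six, Lemma~\ref{lem:lift} holds approximately without attainment. The statement concerns a slightly larger class of sets, which is better suited to induction.

\begin{proposition}\label{prop:approx}
Let $P\subseteq\R^n$ be a polyhedron with $n\leq6$, and set $X\coloneqq P\cap\Z^n$ and $C\coloneqq\rec P$. Suppose that $K(P)\coloneqq\cl(\conv(X)+C)$ is locally polyhedral. Let $s$ and $f$ be affine functions such that $s\geq0$ on $K(P)$, the face $G\coloneqq K(P)\cap\{s=0\}$ is non-empty, and $f\geq0$ on $G$. Then, for every $\varepsilon>0$, there is $M\geq0$ with $f+Ms\geq-\varepsilon$ on $K(P)$.
\end{proposition}

\begin{proof}
Let $n$ be arbitrary, and consider a counterexample with $\dim P$ minimum and, subject to this, $\dim G$ minimum. We will find a cone $F$, a polyhedron $B$, and a subspace $L$ such that
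\begin{equation}\label{eq:count}
\dim F\geq2\,,\qquad\dim B\geq\dim F+1\,,\qquad\dim L\geq\dim B+2\,,\qquad n\geq\dim L+2\,.
\end{equation}
These inequalities give $n\geq7$.

\smallskip
{\em Step 0: normalization.} Write $K\coloneqq K(P)$, and note that $\rec K=C$. Intersecting $P$ with $\{s\geq0\}$ changes neither $X$ nor $C$, so we assume that $s\geq0$ on $P$.

We have $\vec f\geq0$ on $C_s\coloneqq C\cap\ker\vec s=\rec G$. By Farkas's lemma, $\vec f+M\vec s\geq0$ on $C$ for some $M\geq0$. Replacing $f$ by $f+(M+1)s$, we may assume that $\vec f\geq0$ on $C$ and that
\[
F\coloneqq C\cap\ker\vec f\subseteq C_s\,.
\]
For each $k\geq1$, there is now $x^k\in X$ with $f(x^k)+ks(x^k)<-\varepsilon$. Since $f$ is bounded below on $P$ and non-negative on $G$,
\begin{equation}\label{eq:bad}
f(x^k)<-\varepsilon\,,\qquad s(x^k)>0\,,\qquad s(x^k)\to0\,.
\end{equation}

Set $L\coloneqq\rat F$. The $x^k$ lie in the polyhedron $P\cap\{f\leq0\}$, so they stay within bounded distance of its recession cone $F$. The image of $\Z^n$ in $\R^n/L$ is a lattice. After passing to a subsequence, all the $x^k$ therefore lie in $N\coloneqq x^1+L$. Let
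\[
B\coloneqq P\cap N\cap\{s=0\}\,.
\]
The image of the polyhedron $P\cap N$ under $(s,f)$ is closed. By~\eqref{eq:bad}, $f$ is thus negative at some point of $B$. Note that $\rec B=C_s\cap L\supseteq F$.

We also have $\aff P=\aff X$. Indeed, let $P'\coloneqq P\cap\aff X$. A vector $r\in\rec K(P')=C\cap\dir X$ with $-r\in C$ lies in the lineality spaces of both $K(P')$ and $C$. This implies that $K(P')+C$ is closed~\cite[Corollary~9.1.1]{Roc}, and hence equal to $K$. Consequently $K(P')=K\cap\aff X$, and this locally polyhedral set meets $G$. So $P'$ also gives a counterexample, and minimality yields $\aff P=\aff X$. In particular $\dir P$ is rational, and $N\subseteq\aff P$.

Finally, set $\Lambda\coloneqq C\cap(-C)$, $W\coloneqq\rat\Lambda\subseteq L$, and $\bar X\coloneqq\cl(X+\Lambda)$. The set $\Z^n+W$ is closed, so it contains $\bar X$. Lemma~\ref{lem:closed} gives
\begin{equation}\label{eq:decomp}
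K=\conv(\bar X)+C\,,\qquad\text{and hence}\qquad G=\conv(Z)+C_s\quad\text{with }Z\coloneqq\bar X\cap G\,.
\end{equation}
The space $V\coloneqq\dir Z$ satisfies $\Lambda\subseteq V\subseteq\ker\vec s$, and $V+W$ is rational.

\smallskip
{\em Step 1: $\dim F\geq2$.} We first observe the following, for every affine function $\varphi$:
\begin{equation}\label{eq:attain}
\text{if $\vec\varphi\geq0$ on $C$ and $C\cap\ker\vec\varphi\cap V=\Lambda$, then $\varphi$ attains its minimum on $G$.}
\end{equation}
Indeed, the sublevel sets of $\varphi$ on the polyhedron $P\cap\aff Z$ are then compact modulo $\Lambda$. So $\varphi$ attains its minimum on the closed set $Z$, and~\eqref{eq:decomp} applies. By Lemma~\ref{lem:lift}, $f$ does not attain its minimum on $G$. Thus $F\cap V\neq\Lambda$.

There is a face $F'$ of $F$ with
\[
\dir F'\cap V=\Lambda\qquad\text{and}\qquad F\subseteq\dir F'+V\,.
\]
To see this, work modulo $\Lambda$, so that $F$ is pointed. For $r\in F$, the polyhedron $F\cap(r+V)$ has a vertex, and the smallest face of $F$ containing this vertex satisfies the first condition. The finitely many faces satisfying the first condition thus cover $F$ modulo $V$. One of them spans the same space as $F$ modulo $V$, which is the second condition.

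Let $L'\coloneqq\rat F'$, so that $W\subseteq L'\subseteq L$. The space $L'+V=L'+(V+W)$ is rational and contains $F$, so it contains $L$. Therefore
\begin{equation}\label{eq:split}
L=L'+(V\cap L)\,.
\end{equation}
By~\eqref{eq:bad}, $\vec s$ is non-zero on $L$. It vanishes on $V$, so it is non-zero on $L'$, and $F'\neq\{0\}$. Also $F'\neq F$, because $F\cap V\neq\Lambda$. Hence $\dim F\geq2$.

\smallskip
{\em Step 2: $\dim L\geq\dim B+2$.} We claim that the two equalities
\begin{equation}\label{eq:both}
\dim(P\cap N)=\dim N\qquad\text{and}\qquad L'+\dir B=L
\end{equation}
cannot both hold. Suppose that they do. We will replace the $x^k$ by points that stay near $F'$, where~\eqref{eq:attain} can be used.

Pick $p\in\ri B$ with $f(p)<0$. Lemma~\ref{lem:kron} gives an integer point $p+r+e$ with $r\in F$ and $e\in L$ arbitrarily small. Write $e=e_1+e_2$ with $e_1\in L'$ and with $e_2\in\dir B$ small. The point $q\coloneqq p+r+e_2$ then satisfies
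\[
q\in\ri B\,,\qquad f(q)<0\,,\qquad q\in\Z^n+L'\,.
\]
Take $y\in\ri(P\cap N)$, and write $y-q=d_1+d_2$ with $d_1\in L'$ and $d_2\in\dir B$. For small $\tau>0$, the point
\[
q+\tau d_1=\tau y+(1-\tau)\Bigl(q-\frac{\tau}{1-\tau}d_2\Bigr)
\]
lies in $\ri(P\cap N)$, which is open in $N$. It also lies in $\Z^n+L'$. Applying Lemma~\ref{lem:kron} to this point and to $F'$, and letting $\tau\to0$, we get $y^j\in X$ and $r^j\in F'$ with $y^j-r^j\to q$.

Since $F'$ is a face of $C$, there is an affine function $\varphi\geq0$ on $P$ with $C\cap\ker\vec\varphi=F'$. Choose $\delta>0$ with $(f+\delta\varphi)(q)<0$. By~\eqref{eq:attain}, the function $f+\delta\varphi$ attains a non-negative minimum on $G$. By Lemma~\ref{lem:lift}, $f+\delta\varphi+Ms\geq0$ on $K$ for some $M$. But this function is constant along $F'$, so its value at $y^j$ tends to $(f+\delta\varphi)(q)<0$. This contradiction proves the claim.

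Now $B$ is a proper face of $P\cap N$. If we had $\dim B=\dim L-1$, then the first equality in~\eqref{eq:both} would hold and $\dir B=L\cap\ker\vec s$. As $\vec s$ is non-zero on $L'$, the second equality would hold too. Hence $\dim B\leq\dim L-2$.

\smallskip
{\em Step 3: $N\cap G=\varnothing$.} We use the following fact~\cite[Theorem~11.2]{Roc}: if $N$ misses the relative interior of a non-empty convex set, then some affine function is zero on $N$ and positive on that relative interior.

Suppose first that $N$ meets $G$ but not $\ri G$, and let $\varphi$ be such a function for $G$. Its minimum on $G$ is $0$ and is attained, so $\varphi+Ms\geq0$ on $K$ for some $M$. The function $s'\coloneqq\varphi+(M+1)s$ is non-negative on $K$. It vanishes there exactly on $G\cap\{\varphi=0\}$, a non-empty proper face of $G$. Moreover $s'(x^k)\to0$. So $s'$ gives a counterexample, contrary to the minimality of $\dim G$.

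Suppose next that $N$ meets $\ri G$. Then $\dir B\supseteq\dir G\cap L\supseteq V\cap L$, and~\eqref{eq:split} gives the second equality in~\eqref{eq:both}. The first one must fail. Since $N\subseteq\aff P$, this means that $N$ misses $\ri P$. Let $\varphi$ be zero on $N$ and positive on $\ri P$, and let $P'\coloneqq P\cap\{\varphi=0\}$. As $\varphi$ vanishes at a point of $\ri G$, we have $G\subseteq P'$.

Since $\vec\varphi$ vanishes on $W$, the function $\varphi$ is locally constant on $\Z^n+W$. Hence $\bar X\cap P'=\cl((X\cap P')+\Lambda)$. The first formula in~\eqref{eq:decomp}, used for $P$ and for $P'$, now shows that $K(P')=K\cap\{\varphi=0\}$. This set is locally polyhedral, and it contains $G$ and all the $x^k$. This contradicts the minimality of $\dim P$.

\smallskip
{\em Step 4: the two remaining inequalities.} Let $\rho\colon\R^n\to\R^n/L$ be the quotient map. By Step~3, the point $\rho(N)$ is not in $\rho(G)$. If $\rho(G)$ were closed, its nearest point to $\rho(N)$ would yield an affine function $\varphi$ that attains the minimum $0$ on $G$ and equals a negative constant on $N$. Lemma~\ref{lem:lift} would give $\varphi(x^k)+Ms(x^k)\geq0$ for all $k$, which is impossible. So the set
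\[
\rho(G)=\conv(\rho(Z))+\rho(C_s)
\]
is not closed. Here $\rho(Z)$ is a subset of the lattice $\rho(\Z^n)$. In dimension at most one, every set of this form is closed. Thus $n-\dim L\geq2$.

Suppose that $C_s\cap L=F$. If $r,r'\in C_s$ and $r+r'\in L$, then $r,r'\in F$, because $F$ is a face. So $\rho(C_s)$ is pointed. Moreover $Z$ lies in $P\cap\{s=0\}$, which is the sum of a polytope and $C_s$. By Lemma~\ref{lem:closed}, $\rho(G)$ would be closed. Hence $\rec B=C_s\cap L$ strictly contains its face $F$, and $\dim B\geq\dim F+1$. This completes~\eqref{eq:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
As $v^L\leq\bar v^\star$, we may assume that $\bar v^\star$ is finite. By Lemma~\ref{lem:rec}(b), we may assume that $K\coloneqq\cconv(X)$ equals $K(P)$. Among the aggregates $s$ that are non-negative on $K$, including $s=0$, choose one for which $G\coloneqq K\cap\{s=0\}$ has minimum dimension. The set $G$ contains the feasible set of~\eqref{eq:closed}.

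Suppose that an aggregate $a$ is non-negative and not identically zero on $G$. It vanishes at the feasible points, so Lemma~\ref{lem:lift} gives $a+Ms\geq0$ on $K$. Then $a+(M+1)s$ contradicts the choice of $s$.

By Lemma~\ref{lem:alt}, there is thus an aggregate $a$ with $f\coloneqq c\cdot x+a-\bar v^\star\geq0$ on $G$. Proposition~\ref{prop:approx} yields $v^L\geq\bar v^\star-\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quarter}}

The factor four has two sources. A step of facial reduction causes trouble only if it uses at least two rational rows, and one retained constraint can serve two such steps.

\begin{proof}[Proof of Theorem~\ref{thm:quarter}(i)]
We may assume that $A$ and $b$ are integral and that $\bar v^\star$ is finite. Call an aggregate $\lambda\cdot u$ {\em integral} if $\lambda\in\Z^m_+$. Let $Y$ be the feasible set of~\eqref{eq:closed}.

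\smallskip
{\em Step 1: reduction.} We build closed convex sets $\cconv(X)=K_0\supseteq K_1\supseteq\dots\supseteq Y$. Suppose that some aggregate is non-negative and not identically zero on $K_{j-1}$. Modulo the linear span of the functions $z_{\ell i}$ chosen at steps $\ell<j$, write it as
\[
s_j\coloneqq\theta_{j1}z_{j1}+\dots+\theta_{jd_j}z_{jd_j}\,,
\]
with $\theta_{ji}>0$, with integral aggregates $z_{ji}$, and with $d_j$ minimum. Set
\[
K_j\coloneqq\{x\in K_{j-1}\colon z_{ji}(x)=0\text{ for all }i\}\,.
\]
Then $d_j\geq1$ and $s_j\geq0$ on $K_{j-1}$. Since all $z_{ji}$ are non-positive on $Y$, we get $Y\subseteq K_j$.

By minimality and Carath\'eodory's theorem, the functions $z_{\ell i}$ with $\ell\leq j$ are linearly independent. The numbers $\theta_{j1},\dots,\theta_{jd_j}$ are linearly independent over $\Q$. Otherwise their vector would lie in a rational polyhedral subcone of $\R^{d_j}_+$ of smaller dimension. It would then be a non-negative combination of fewer than $d_j$ vectors of $\Z^{d_j}_+$, which would shorten the representation. The process thus stops at some $K_p$, with $d_1+\dots+d_p\leq m$. By Lemma~\ref{lem:alt}, some aggregate $a$ satisfies $c\cdot x+a\geq\bar v^\star$ on $K_p$.

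By Lemma~\ref{lem:rec}(b), the cone $\rec K_0$ is polyhedral, and an affine function whose linear part is non-negative on it is bounded below on $X$. Moreover,
\[
\rec K_j=\{r\in\rec K_{j-1}\colon\vec z_{ji}(r)\leq0\text{ for all }i\}\,.
\]
Repeated use of Farkas's lemma shows that an affine function bounded below on $K_j$ becomes bounded below on $X$ after adding a non-negative combination of the $z_{\ell i}$ with $\ell\leq j$. We may therefore assume that $c\cdot x+a$ is bounded below on $X$. In the same way, we obtain from $s_j$ an aggregate $\tilde s_j$ that is bounded below on $X$ and equals $s_j$ on $K_{j-1}$.

\smallskip
{\em Step 2: the retained constraints.} We partition $\{1,\dots,p\}$ into parts of two kinds.
\begin{itemize}
\item A {\em single} is any index $j$. It retains the constraint $\tilde s_j\leq0$.
\item A {\em team} is a set $j_1<\dots<j_q$ with $d_{j_1}\leq q$, and $j_1$ is its {\em leader}. It retains the $q-1$ constraints $\tilde s_{j_i}+z_{j_1i}\leq0$ for $i=2,\dots,q$, where $z_{j_1i}\coloneqq0$ if $i>d_{j_1}$.
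\end{itemize}
Call $d_j$ the size of $j$. Make each index of size $1$ a team by itself, and each index of size at least $4$ a single. As far as possible, form teams of two among the indices of size $2$, and teams of three among those of size $3$. If three indices remain, their sizes are $2,3,3$, and they form one more team.

Each part formed so far retains a number of constraints that is at most a quarter of its total size. Make the remaining indices singles. Their total size is $0$, $2$, $3$, $5$, or $6$, and they retain respectively $0$, $1$, $1$, $2$, or $2$ constraints. Altogether, at most $\lceil m/4\rceil$ constraints are retained.

\smallskip
{\em Step 3: the multipliers.} Let $X'$ be the set of points of $X$ satisfying the retained constraints, and let $X'_j\coloneqq X'\cap K_j$.

If $j$ is not a leader, its constraint reads $s_j\leq0$ on $X'_{j-1}$. So $s_j=0$ there, and all $z_{ji}$ vanish by the independence of the $\theta_{ji}$. Thus $X'_{j-1}=X'_j$.

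If $j$ is a leader, then $z_{j2},\dots,z_{jd_j}$ are bounded above on $X'$, because the $\tilde s_\ell$ are bounded below. For large $M$, the function
\[
\varphi_j\coloneqq M\tilde s_j-\sum_{i\geq2}z_{ji}
\]
is therefore an aggregate, bounded below on $X'$ and zero on $X'_j$. We check that $\varphi_j\geq1$ on $X'_{j-1}\setminus X'_j$ when $M$ is large. This is clear at the points where $\sum_{i\geq2}z_{ji}\leq-1$. At the other points, $(z_{j2},\dots,z_{jd_j})$ takes finitely many values and $z_{j1}$ is an integer. There the positive function $s_j$ is bounded away from zero, and the inequality follows.

Hence a function that is bounded below on $X'$ and non-negative on $X'_j$ becomes non-negative on $X'_{j-1}$ after adding a large multiple of $\varphi_j$, and it stays bounded below on $X'$. Start from $c\cdot x+a-\bar v^\star$ and treat $j=p,\dots,1$ in turn. We end with an aggregate $a'$ such that $c\cdot x+a'\geq\bar v^\star$ on $X'$.
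\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quarter}(ii)]
If $k=1$, let $p\coloneqq1$ and $d_1\coloneqq2$. If $k\geq2$, let $p\coloneqq2k-2$, $d_1\coloneqq3$, and $d_2=\dots=d_p\coloneqq2$. In both cases $\sum_jd_j\leq m$. Since rows $0\geq0$ may be added freely, we assume equality. Let $\theta_j$ be $(1,\sqrt2)$ if $d_j=2$, and $(1,\sqrt2,\sqrt3)$ if $d_j=3$.

The variables are $y_j,z_j\in\Z^{d_j}$ for $j\leq p$, and $t,w\in\Z$. With $u_j\coloneqq2y_j+z_j$, define $P$ by
\[
0\leq z_j\leq\mathbf1\,,\qquad\theta_j\cdot u_j\geq-5\sum_{i<j}\mathbf1\cdot z_i\,,\qquad\|y_j\|_\infty\leq t\qquad(j=1,\dots,p)\,,
\]
together with $0\leq w\leq1$ and $w\leq\sum_j\mathbf1\cdot z_j$. We minimize $-w$, with the $m$ dualized rows $u=(u_1,\dots,u_p)\leq0$. The origin is feasible.

The polyhedron $P$ contains no line. By Lemma~\ref{lem:closed}, a feasible point of~\eqref{eq:closed} is a convex combination of points of $X$ plus a vector of $\rec P$. This vector has $w=0$ and $\theta_j\cdot u_j\geq0$ for all $j$. Suppose that all the points used have $z_i=0$ for $i<j$. Then they satisfy $\theta_j\cdot u_j\geq0$, with equality by feasibility. So they have $u_j=0$, and $z_j=0$ by parity. By induction they all have $w=0$. Thus $\bar v^\star=0$.

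Now fix $U\in\R_+^{(k-1)\times m}$ and $\lambda\in\R^m_+$. Split vectors of $\R^m$ into $p$ blocks as above, and let
\[
R_j\coloneqq\{r\in\R^m\colon r_i=0\text{ for }i<j,\ \ \theta_i\cdot r_i=0\text{ for all }i\}\qquad(j=1,\dots,p+1)\,.
\]
Call block $j$ {\em terminal} if it contains the last non-zero entry of some row of $U$. Call it {\em pinned} if every $r\in R_j\cap\ker U$ has $r_j=0$. At most $k-1$ blocks are terminal. A pinned block satisfies $\dim UR_j=\dim UR_{j+1}+d_j-1$, so the sum of $d_j-1$ over the pinned blocks is at most $k-1$.

Some block is neither terminal nor pinned. This is clear for $k=1$. For $k\geq2$, covering all $2k-2$ blocks would require $k-1$ pinned blocks of size $2$, and block $1$ would have to be terminal. Some row of $U$ would then vanish on $R_2$. So $\dim UR_2\leq k-2$, which leaves room for only $k-2$ pinned blocks of size $2$.

Let $j$ be such a block. Pick $r\in R_j\cap\ker U$ with $r_j\neq0$, choosing its sign so that $\lambda\cdot r\leq0$. The space $L\coloneqq\rat\{r_j\}$ contains a primitive integer vector $a$. We have $\theta_j\cdot a\neq0$, so there are arbitrarily small $e\in L$ with $\theta_j\cdot e>0$. Apply Lemma~\ref{lem:kron} to the point $(e-a)/2$ and the half-line $\R_+r_j$. For any $\varepsilon>0$, this gives $u_j\in a+2\Z^{d_j}$ and $\tau\geq0$ with
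\[
\|u_j-\tau r_j\|_\infty<\varepsilon\qquad\text{and}\qquad\theta_j\cdot u_j>0\,.
\]
Set $u_i\coloneqq0$ for $i<j$, and $u_i\coloneqq\lfloor\tau r_i\rfloor-\mathbf1$ for $i>j$. For $i>j$, we have $\theta_i\cdot u_i\geq-2(1+\sqrt2)>-5$. Since $u_j$ has an odd entry, $u$ comes from a point of $X$ with $z_j\neq0$ and $w=1$.

Let $\mu$ be a row of $U$. If $\mu$ vanishes on blocks $j,\dots,p$, then $\mu\cdot u=0$. Otherwise $\mu$ has a positive entry beyond block $j$, because $j$ is not terminal. Then
\[
\mu\cdot u=\mu\cdot(u-\tau r)\leq\varepsilon\|\mu\|_1-\sum_{i>j}\mathbf1\cdot\mu_i<0
\]
for small $\varepsilon$. Similarly, $\lambda\cdot u\leq\varepsilon\|\lambda\|_1$. The subproblem defined by $U$ and $\lambda$ thus has value at most $-1$. Since $-w\geq-1$ on $X$, we conclude that $v^{(k-1)}=-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
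Assume that $\bar v^\star$ is finite, and follow the proof of Theorem~\ref{thm:quarter}(i), which does not use $m\geq2$. If all $d_j$ equal $1$, then no constraint is retained and we are done. This covers the case $m=1$.

So let $n\leq3$, and let some $d_j$ be at least $2$. The $z_{ji}$ are linearly independent and vanish on $Y\neq\varnothing$. Their common zeros thus form an affine space $H\supseteq Y$ of dimension $n-\sum_jd_j\leq1$.

If $H$ is a point, or if $c\cdot x$ is not constant on $H$, then~\eqref{eq:closed} has a unique optimal solution. A closed convex program with a unique optimal solution has no duality gap~\cite[Theorem~30.4]{Roc}.

Otherwise $p=1$, $d_1=2$, and $c\cdot x=\bar v^\star+\gamma_1z_{11}+\gamma_2z_{12}$ for some reals $\gamma_1,\gamma_2$. For large $M$, the function $a\coloneqq Ms_1-\gamma_1z_{11}-\gamma_2z_{12}$ is an aggregate, and $c\cdot x+a=\bar v^\star+Ms_1\geq\bar v^\star$ on $X$.
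\end{proof}

\section{Concluding remarks}

In Example~\ref{ex:seven}, the variables $x_6$ and $x_7$ only serve to make the values of $s$ dense. If $s$ is instead a continuous variable, then $P$ becomes a translated simplicial cone in $\R^6$. The closed convex hull of its mixed-integer points is an affine copy of $\Delta$, and dualizing the single row $s\leq0$ gives the same gap. So one continuous variable is enough to defeat condition~(B), even when the hull is locally polyhedral.

Two questions remain open. First, the polyhedron of Example~\ref{ex:seven} contains a line. We do not know whether attainment can be dropped from~(A), in every dimension, for pure integer programs over polyhedra without lines. By Theorem~\ref{thm:six}, a counterexample would need at least seven variables.

Second, the instances of Theorem~\ref{thm:quarter}(ii) were not designed to have locally polyhedral hulls. Example~\ref{ex:seven} shows that one retained constraint can be necessary under that additional hypothesis. We do not know whether the number needed still grows with $m$.

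\begin{thebibliography}{99}

\bibitem{BW} J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. {\em Journal of Mathematical Analysis and Applications}, 83:495--530, 1981.

\bibitem{DMM} S.~S. Dey, F.~Meunier, and D.~A. Mor\'an~R. Geoffrion's theorem beyond finiteness and rationality. arXiv:2510.10966, 2025.

\bibitem{DM} S.~S. Dey and D.~A. Mor\'an~R. Some properties of convex hulls of integer points contained in general convex sets. {\em Mathematical Programming}, 141:507--526, 2013.

\bibitem{Geo} A.~M. Geoffrion. Lagrangean relaxation for integer programming. {\em Mathematical Programming Study}, 2:82--114, 1974.

\bibitem{Ger} O.~N. German. Klein polyhedra and lattices with positive norm minima. arXiv:math/0504483, 2005.

\bibitem{GP} H.~J. Greenberg and W.~P. Pierskalla. Surrogate mathematical programming. {\em Operations Research}, 18:924--939, 1970.

\bibitem{KR} M.~H. Karwan and R.~L. Rardin. Searchability of the composite and multiple surrogate dual functions. {\em Operations Research}, 28:1251--1257, 1980.

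\bibitem{Mou} J.-O. Moussafir. Convex hulls of integral points. {\em Journal of Mathematical Sciences}, 113:647--665, 2003.

\bibitem{Mul} B.~M\"uller, G.~Mu\~noz, M.~Gasse, A.~Gleixner, A.~Lodi, and F.~Serrano. On generalized surrogate duality in mixed-integer nonlinear programming. arXiv:1912.00356, 2019.

\bibitem{Zero} N.~Pelleriti, K.~Plato, M.~Zimmer, and S.~Pokutta. Zero: Programming long-horizon mathematical research across agents and tools. arXiv:2612.25223, 2026.

\bibitem{Roc} R.~T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
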